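# On the Entropy Threshold for Quantized Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dither quantization lets one recover the Dynamic Mode Decomposition (DMD) of $T$ snapshots up to an error of order $T^{-1/2}$. We ask whether another quantizer can do better, allowing every scheme that encodes each snapshot separately into $b$ bits without knowing the dynamics. The answer depends on the topological entropy $h$. For every smooth system with $b<h$, no scheme improves on $T^{-1/2}$ by more than a power of $\log T$. For hyperbolic attractors of maps and flows, limit cycles and invariant tori, this threshold is exact. When $b>h$, a randomly labelled dither quantizer attains an error $T^{-1+\kappa/s}\log^2T$, where $s$ is the smoothness of the unknown map, and recovers all but a vanishing fraction of the snapshots to polynomially small error. For arbitrary smooth systems, the same holds above the restoration entropy.

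## I. Introduction

The Koopman operator represents a nonlinear system by a linear operator on observables. DMD and its extension EDMD estimate this operator from snapshots by least squares [1], [2]. When the snapshots come from a small sensor or cross a narrow channel, only a few bits of each are available. Maity, Goswami and Narayanan [3] studied this situation for dither quantization [4]. They showed that, on long records, quantization acts as a ridge penalty that can be subtracted. Later work treats nonlinear dictionaries and control [5], [6].

Three questions raised in [3] go beyond dither. How well can the unquantized estimate be recovered? Which quantizers suit the task? How should word length be traded against the number of snapshots?

Dither turns quantization error into independent noise, and averaging that noise leaves an error of order $T^{-1/2}$ at every word length. It makes no use of the fact that each snapshot determines the next. We determine when this redundancy can be exploited. Our contributions are as follows.

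1. For every smooth system whose topological entropy exceeds the word length, we prove that dither is optimal up to logarithmic factors among all memoryless schemes (Theorem 2).
2. We give a memoryless quantizer, with fixed word length, from which almost all snapshots of an unknown system can be reconstructed to high precision (Theorem 3).
3. For a class that includes hyperbolic attractors and limit cycles, the two results meet at the topological entropy. There the error exponent jumps from $1/2$ to nearly $1$ (Theorem 1).

The closest earlier results are the data-rate theorems for state estimation, whose thresholds are the topological entropy [7], [8] and the restoration entropy [9], [10]. In those theorems the encoder has memory and knows the model, or a finite list of models [11]. Their converses count orbits. Our converse cannot do so, because a DMD matrix is described to accuracy $1/T$ by only $O(\log T)$ bits.

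Consistent inference from quantized or noisy deterministic orbits is studied in [12], [13], and threshold design by Fisher information in [14]. Encoders with memory are used for spectral estimation in [15]. Our quantizer is an instance of random binning [16], [17] and is related to universal scalar quantization [18]. One counting step in the converse follows the style of Ornstein and Weiss [19].

Section II gives background and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI discusses consequences and limitations. Section VII concludes. The longer proofs are in the Appendix.

*Notations:* Logarithms are to base 2. On $\mathbb R^d$, $|\cdot|$ is the maximum norm, and balls are taken in this norm. For matrices, $\|\cdot\|$ is the Frobenius norm. Positive constants $c,C$ may change from line to line. They never depend on $T$, on the unknown orbit, or on the scheme being bounded.

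## II. Background

### A. Koopman Operator and Dynamic Mode Decomposition

Let $X\subset\mathbb R^d$ be compact and let $x_{t+1}=f(x_t)$ be an orbit of a map with $f(X)\subset X$. The Koopman operator sends an observable $\psi$ to $\psi\circ f$. For a smooth dictionary $\varphi:\mathbb R^d\to\mathbb R^N$, put

$$
G=\frac1T\sum_{t=0}^{T-1}\varphi(x_t)\varphi(x_t)^\top,\qquad
A=\frac1T\sum_{t=0}^{T-1}\varphi(x_{t+1})\varphi(x_t)^\top .
$$

The unquantized EDMD estimate is $K=AG^{-1}$. Ordinary DMD is the case $\varphi(x)=x$. We call an orbit *$\sigma$-exciting* if $G\succeq\sigma I$.

Given estimates $\hat A$ and $\hat G$, with $\hat G$ symmetric, set $\hat K=\hat A\hat G^{-1}$ if $\hat G\succeq\frac\sigma2I$, and $\hat K=0$ otherwise. On $\sigma$-exciting orbits,

$$
\|\hat K-K\|\le C\big(\|\hat A-A\|+\|\hat G-G\|\big).\tag{1}
$$

In the first case this follows from $\hat K-K=(\hat A-A-K(\hat G-G))\hat G^{-1}$. In the second, $\|\hat G-G\|\ge\sigma/2$ and $K$ is bounded.

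### B. Entropy

A set is *$(n,\epsilon)$-spanning* if the first $n$ points of every orbit in $X$ stay within $\epsilon$ of the orbit of one of its elements. The topological entropy $h_{\rm top}(f)$ is the supremum over $\epsilon$ of the exponential growth rate, in $n$, of the smallest such set. It equals the supremum of the entropies $h_\mu$ of the ergodic invariant measures [21].

With $\alpha_i$ denoting singular values, we also use

$$
h_{\rm res}(f)=\lim_{n\to\infty}\frac1n\max_{x\in X}\sum_{i=1}^d\log\max\{1,\alpha_i(Df^n(x))\}.
$$

This is the formula for the restoration entropy in [9], [10], and we take it as the definition. One has $h_{\rm top}\le h_{\rm res}$, and the inequality is typically strict for Anosov diffeomorphisms [10].

### C. Dither Quantization

A dither quantizer of resolution $\delta$ reports the cell $\lfloor(x_t+w_t)/\delta\rfloor\in\mathbb Z^d$. The shifts $w_t$ are independent, uniform on $[0,\delta)^d$, and known to the decoder. Naming the cell takes about $d\log(1/\delta)$ bits.

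We will send a random label of the cell instead. Let $\Lambda_t:\mathbb Z^d\to\{0,1\}^b$ have values that are uniform and independent over all cells and times. The *labelled dither quantizer* sends

$$
y_t=\Lambda_t\big(\lfloor(x_t+w_t)/\delta\rfloor\big).\tag{2}
$$

It uses $b$ bits however small $\delta$ is.

## III. Problem Statement

Fix a nominal $C^\infty$ map $f_0:\mathbb R^d\to\mathbb R^d$ with bounded derivatives of every positive order and with $f_0(X)\subset\operatorname{int}X$. For an integer $s\ge1$ and $r>0$, the true map is an unknown member of

$$
\mathcal F(s,r)=\{f\in C^\infty:\ \|f-f_0\|_{C^s}\le r,\ f(X)\subset X\}.
$$

A *memoryless $b$-bit scheme*, with $b\ge1$ an integer, consists of:

- a random seed $\omega$ shared by the encoders and the decoder;
- measurable encoders $y_t=q_t(x_t,\omega)\in\{0,1\}^b$, for $0\le t\le T$;
- a decoder $\hat K(y_0,\dots,y_T,\omega)$.

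The scheme may depend on $T,f_0,s,r,\varphi,\sigma$, but not on $f$ or $x_0$. The encoders need not be regular or easy to compute. Here $b$ is the total number of bits per snapshot, so the scheme of [3] is included, with $b$ equal to $N$ times its word length.

We study the best achievable recovery error,

$$
\mathcal E_T(b)=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F(s,r)}\ \sup_{x_0}\ \big(\mathbb E\|\hat K-K\|^2\big)^{1/2},
$$

where $x_0\in X$ ranges over initial states with $\sigma$-exciting orbits.

## IV. DMD with Quantized Data

**Assumption 1.** No nontrivial linear combination of the observables vanishes on an open set. Moreover, either $\varphi(x)=x$, or the dictionary contains the constant $1$ and the $d$ coordinates.

**Assumption 2.** Over $\Omega=\bigcap_{n}f_0^n(X)$ there is a continuous $Df_0$-invariant splitting $\mathbb R^d=E^{cs}\oplus E^u$, with either bundle allowed to be trivial, such that:

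- $|Df_0^nv|\ge c\lambda_u^n|v|$ for $v\in E^u$, with $\lambda_u>1$;
- $\limsup_n\frac1n\log\sup_\Omega\|Df_0^n|_{E^{cs}}\|\le0$.

Assumption 1 covers DMD and polynomial EDMD. Assumption 2 covers uniformly hyperbolic attractors of diffeomorphisms and of sampled flows, stable limit cycles, and attracting quasi-periodic tori. Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $h=h_{\rm top}(f_0)$.*

*(i) If $b<h$, then for all $s$ and $r$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all large $T$,*
$$
T^{-1/2}(\log T)^{-C}\le\mathcal E_T(b)\le C\,T^{-1/2}.
$$

*(ii) If $b>h$, there are $r_0,\kappa>0$, independent of $s$, such that for all $s$, all $r\le r_0$, all $\sigma>0$ and all large $T$,*
$$
\mathcal E_T(b)\le C\,T^{-1+\kappa/s}\log^2T .
$$

*Part (i) does not need Assumption 2. Part (ii) needs neither assumption if $b>h_{\rm res}(f_0)$.*

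We deduce Theorem 1 at the end of this section.

### A. Below the Entropy

The upper bound in (i) is a standard dither argument, as in [3], [22].

**Proposition 1.** *For every $b\ge1$, $\mathcal E_T(b)\le CT^{-1/2}$.*

*Proof.* Let $\psi\in\mathbb R^M$ list the entries of $\varphi$ and $\varphi\varphi^\top$, and let $B$ bound them on $X$. At time $t$, draw a uniform index $i_t$ and a uniform $w_t\in[-B,B]$, and send $y_t=\operatorname{sign}(\psi^{i_t}(x_t)+w_t)$. The vectors $MBy_te_{i_t}$ are bounded, independent, and unbiased for $\psi(x_t)$. Substituting them into the sums that define $G$ and $A$ gives unbiased estimates, in which terms more than one step apart are independent. Their mean square errors are $O(1/T)$. Symmetrize $\hat G$ and apply (1). ∎

**Theorem 2.** *Let Assumption 1 hold and let $b<h_{\rm top}(f_0)$. For all $s$ and $r$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all large $T$,*
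$$
\mathcal E_T(b)\ge T^{-1/2}(\log T)^{-C}.
$$

*Proof.* See Appendix B.

The proof splices many independent orbit segments into one orbit of a nearby map, and then applies a small random change of coordinates. Since $b<h_{\rm top}$, the decoder cannot locate some snapshot in a typical segment, even if it is told the change of coordinates. It therefore cannot tell which part of that change moved the snapshot. Only one encoder sees the displacement, and $b$ bits cannot describe it accurately.

### B. Above the Entropy

A *$\beta$-pseudo-orbit* of $f$ is a sequence in $X$ with $|z_{t+1}-f(z_t)|\le\beta$.

**Definition 1.** A class $\mathcal F$ of self-maps of $X$ has *bridge rate* $H>0$ if, for each $\xi\in(0,1)$, there are $C_\xi\ge1$ and $\delta_\xi>0$ with the following property. For all $f\in\mathcal F$, $\delta\le\delta_\xi$, $n\ge1$ and $p,p'\in X$, the $(\delta/C_\xi)$-pseudo-orbits $z_0,\dots,z_n$ of $f$ with

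$$
|z_0-p|\le2\delta,\qquad|z_n-p'|\le2\delta
$$

are covered by $C_\xi2^{Hn}$ balls of radius $\xi\delta$ in the metric $\max_t|z_t-z_t'|$.

**Proposition 2.** *Suppose that (a) $H>h_{\rm res}(f_0)$, or that (b) Assumption 2 holds and $H>h_{\rm top}(f_0)$. Then $\mathcal F(1,r_0)$ has bridge rate $H$ for some $r_0>0$.*

*Proof.* See Appendix D.

Let $\mathcal N(\beta)$ be the smallest size of a $\beta$-net of $\mathcal F$ in the uniform norm on $X$.

**Theorem 3.** *Let $\mathcal F$ be a class of $L$-Lipschitz self-maps of $X$, $L\ge2$, with bridge rate $H<b$. There are $\kappa_0=\kappa_0(d,L,H,b)$ and $C_*$ such that the following holds for every $k\ge1$ and all large $T$. Use the quantizer (2) with $\delta=T^{-k-\kappa_0}$, and put*
$$
Q=\lceil\log\mathcal N(\delta/C_*)+2\log T\rceil .
$$
*There is a decoder that returns $g\in\mathcal F$ and $\hat x_0,\dots,\hat x_T\in X$ such that, for every $f\in\mathcal F$ and $x_0\in X$, with probability at least $1-2T^{-2}$,*
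$$
|\hat x_t-x_t|\le T^{-k}\quad\text{and}\quad|g(x_t)-f(x_t)|\le T^{-k}
$$
*for all but $CQ\log^2T$ values of $t$.*

*Proof.* See Appendix C.

*Remark 1.* The quantizer does not depend on the dictionary, so observables, delay embeddings and rank truncations can be chosen after the bits are stored. The bound on $g$ recovers the action of the Koopman operator on every Lipschitz observable at the good snapshots. No ergodicity or mixing is assumed.

*Remark 2.* A finite union of classes with bridge rate $H$ has bridge rate $H$. Theorem 3 therefore applies to any $C^1$-compact family of maps that each satisfy the hypotheses of Proposition 2, with no nominal model singled out. For a bounded family with finitely many Lipschitz parameters, $Q=O(\log T)$.

*Proof of Theorem 1.* Part (i) combines Proposition 1 and Theorem 2. For (ii), take $H<b$ as in Proposition 2 and apply Theorem 3 to $\mathcal F(s,r)\subset\mathcal F(1,r_0)$ with $k=1$. A bounded subset of $C^s$ satisfies $\log\mathcal N(\beta)\le C\beta^{-d/s}$ [23]. Hence $Q\le CT^{\kappa/s}$ with $\kappa=d(1+\kappa_0)$.

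Form $\hat A$ and $\hat G$ from the $\hat x_t$. Their errors are always bounded, and they are at most $CQT^{-1}\log^2T$ with probability at least $1-2T^{-2}$. Now apply (1). ∎

## V. Examples

### A. Van der Pol Oscillator

Let $f_0$ be the sampled flow of this oscillator, one of the test systems in [3], on a trapping annulus around its limit cycle. Assumption 2 holds with $E^u=0$, and $h=0$. One bit per snapshot, for the entire state, therefore gives the rate in Theorem 1(ii).

### B. Solenoid Attractor

The Smale–Williams solenoid of degree 6 in $\mathbb R^3$ is a hyperbolic attractor with $h=\log6\approx2.58$. With one or two bits per snapshot, the optimal error is $T^{-1/2}$ up to logarithmic factors. With three bits, it is at most $T^{-1+\kappa/s}\log^2T$.

### C. General Flows

For a smooth flow in a trapping region, sampled at interval $\Delta t$, both entropies of the sampled map are proportional to $\Delta t$. Once $\Delta t$ is small enough that $h_{\rm res}<1$, one bit per snapshot gives the fast rate. No hyperbolicity is required.

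## VI. Discussions

### A. Memory and Knowledge of the Model

Theorem 2 depends on both restrictions on the encoders. An encoder with memory can accumulate $G$ and $A$ and send them during the last $O(\log T)$ steps. If $f$ is invertible and known, every encoder can compute $K$ and send a different digit of it. In either case one bit per snapshot beats $T^{-1/2}$, whatever the entropy.

### B. Quality vs. Quantity Trade-off

Consider a flow satisfying Assumptions 1 and 2. The regime is determined by the bit rate $b/\Delta t$, regardless of how it is divided between word length and sampling frequency.

If this rate is below the entropy of the flow, longer words or better quantizers gain at most logarithmic factors in $T$. If it is above, and $s>2\kappa$, the recovery error is $o(T^{-1/2})$. The quantized estimate then has the same limit law at scale $T^{-1/2}$ as the unquantized one, whenever the latter has one.

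### C. Limitations

We do not treat $b=h$, and we do not show that the limiting exponent $1$ in Theorem 1(ii) is optimal. Without Assumption 2, we locate the transition only between $h_{\rm top}$ and $h_{\rm res}$. The lower bound concerns the finite-sample matrix $K$ and is a worst case over exciting orbits.

The decoder in Theorem 3 is an exhaustive search. It also assumes exact snapshots at the encoder, since the resolution $\delta$ is polynomially small. Efficient decoding and robustness to sensor noise remain open.

## VII. Conclusions

Entropy determines how well the unquantized DMD estimate can be recovered from separately quantized snapshots. Below the topological entropy, no quantizer improves on the exponent of dither. Above it, for hyperbolic and regular attractors, randomly labelled cells preserve almost all snapshots to high precision at a fixed number of bits each.

## Appendix

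### A. Some Useful Technical Results

Throughout Appendices A and B, the hypotheses of Theorem 2 hold. Besides the ergodic theorem and the variational principle, we use three published facts.

- **(F1)** If the diameters of finite Borel partitions $\mathcal P_n$ tend to zero, then $h_\mu(\mathcal P_n)\to h_\mu$ [21].
- **(F2)** For a stationary ergodic finite-valued process of entropy $h'$, the observed word of length $n$ has probability $2^{-(h'+o(1))n}$ almost surely (Shannon–McMillan–Breiman) [20].
- **(F3)** For such a process, the first shift $R_n\ge1$ at which the initial word of length $n$ recurs satisfies $n^{-1}\log R_n\to h'$ almost surely [19], [20].

For an invariant measure $\mu$, let $G_\mu=\int\varphi\varphi^\top d\mu$ and $A_\mu=\int(\varphi\circ f_0)\varphi^\top d\mu$, and let $K_\mu=A_\mu G_\mu^{-1}$ when it is defined. Write $z_t=f_0^t(z_0)$. With $w=\partial_i\varphi(x)$, define

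$$
\Gamma_i(K;x_-,x,x_+)=w\varphi(x_-)^\top-Kw\varphi(x)^\top+\big(\varphi(x_+)-K\varphi(x)\big)w^\top .
$$

For fixed $K$, this is the derivative of $\sum_t(\varphi(x_{t+1})-K\varphi(x_t))\varphi(x_t)^\top$ with respect to coordinate $i$ of an interior snapshot $x$ whose neighbours are $x_\pm$.

**Lemma 1.** *After replacing $f_0$ by an arbitrarily $C^s$-close smooth conjugate, there is an ergodic measure $\mu$, supported in $\operatorname{int}X$, with $h_\mu>b$ and $G_\mu\succ0$. Moreover, for some $c_0>0$, with positive $\mu$-probability some entry of some $\Gamma_i(K_\mu;z_0,z_1,z_2)$ has modulus at least $c_0$.*

*Proof.* The variational principle gives an ergodic $\mu$ with $h_\mu>b$. Its support is infinite and lies in $f_0(X)\subset\operatorname{int}X$. By Assumption 1, we can move $N$ distinct points of the support, one at a time and arbitrarily little, so that their images under $\varphi$ are linearly independent. Realize these moves by a compactly supported diffeomorphism that is $C^{s+1}$-close to the identity, and conjugate $f_0$ and $\mu$ by it. This preserves entropy and makes $G_\mu\succ0$.

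Suppose the last claim fails. By continuity, every $\Gamma_i$ vanishes along every orbit in $\operatorname{supp}\mu$.

If $\varphi(x)=x$, taking traces gives $z_2=(K_\mu+K_\mu^\top)z_1-z_0$.

Otherwise, the column of $\Gamma_i$ indexed by the constant observable gives $K_\mu w=w$. With $e=\varphi(z_2)-K_\mu\varphi(z_1)$, we obtain

$$
w(\varphi(z_0)-\varphi(z_1))^\top+ew^\top=0 .
$$

Since $w\ne0$, the vector $e$ is a multiple of $w$, and then $e=\varphi(z_1)-\varphi(z_0)$. Thus $\varphi(z_2)=(K_\mu+I)\varphi(z_1)-\varphi(z_0)$.

In both cases, the injective map $z_0\mapsto(\varphi(z_0),\varphi(z_1))$ conjugates $f_0$ on $\operatorname{supp}\mu$ to a linear map on a compact forward-invariant set. The powers of that linear map are bounded on the span of the set. They are therefore equicontinuous, so the entropy is zero. This contradicts $h_\mu>b$. ∎

After halving $r$, we may assume that $f_0$ itself has the properties in Lemma 1. Let $L\ge2$ be a Lipschitz constant of $f_0$ on $\mathbb R^d$.

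Choose a partition $\mathcal P$ of $\mathbb R^d$ into congruent grid cubes such that

$$
h_\mu(\mathcal P)=b+4\theta,\quad\theta>0,\qquad
\mu\{\operatorname{dist}(\cdot,\partial\mathcal P)\le\epsilon\}\le C\epsilon^{1/2}\quad\text{for all }\epsilon>0 .
$$

The first condition holds for every sufficiently fine grid, by (F1). Under a uniform random translation, the measure in the second condition has expectation $O(\epsilon)$. Markov's inequality and Borel–Cantelli, along dyadic $\epsilon$, show that almost every translation works.

Let $|\mathcal P|$ be the number of cubes meeting $X$. The *name* of an orbit segment is its sequence of cubes. Put

$$
a=\frac{30\log L}{\theta},\qquad
\ell(n)=\Big\lfloor\frac{15\log n}{\theta}\Big\rfloor,\qquad\text{so that }L^{\ell(n)}\le n^{a/2}.
$$

Call a time $t\in[0,n+1]$ *$n$-clean* for an orbit if

1. $\operatorname{dist}(z_{t+i},\partial\mathcal P)>3n^{-a/2}$ for $0\le i<\ell(n)$, and
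2. $|z_{t'}-z_t|>3n^{-a}$ for all $t'\in[0,n+1]\setminus\{t\}$.

Condition 1 implies that every point within $3n^{-a}$ of $z_t$ has the same name of length $\ell(n)$ as $z_t$.

**Lemma 2.** *Under $\mu$, the probability that $t$ is $n$-clean tends to $1$ as $n\to\infty$, uniformly in $t\in[0,n+1]$.*

*Proof.* Condition 1 fails with probability at most $C\ell(n)n^{-a/4}$. If it holds and condition 2 fails, the name of length $\ell(n)$ starting at $t$ recurs within $n+1$ steps before or after $t$. For large $n$ we have $h_\mu(\mathcal P)\ell(n)\ge2\log n$. Apply (F3) to the two-sided stationary extension of the name process and to its time reversal, which has the same entropy. Such a recurrence has probability $o(1)$. ∎

### B. Proof of Theorem 2

We construct a prior on maps and orbits, independent of the scheme, and bound the Bayes risk from below. Set

$$
\delta=T^{-a(s+2)},\qquad m=\lceil C_0\log T\rceil,\qquad\rho=m^{-a},\qquad\eta=\rho^{s+2},
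$$

where $C_0$ is chosen so that $4\delta^{-2d-1}\le2^{\theta m}$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For $x\in\mathbb R^d$, let $p(x)$ be a nearest point of $\rho\mathbb Z^d$.

**Step 1: Typical segments.** Consider orbit segments $z_0,\dots,z_{m+1}$ in $\operatorname{supp}\mu$. Call $t\in[2,m-1]$ *useful* if it is $m$-clean and some entry of some $\Gamma_i(K_\mu;z_{t-1},z_t,z_{t+1})$ has modulus at least $c_0$.

Divide $[1,m]$ into consecutive windows of length $\ell'=\lfloor\ell(m)/2\rfloor$, the last possibly shorter. Call a window *readable* if the preceding window contains a useful time. Let $E$ be the set of segments such that:

- the name of $z_1,\dots,z_m$ has $\mu$-probability at most $2^{-(b+3\theta)m}$;
- the times $0$ and $m$ are $m$-clean;
- at most a fraction $\theta/(2\log|\mathcal P|)$ of the windows are unreadable.

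Then $\mu(E)\to1$. For the first two conditions, use (F2) and Lemma 2. For the third, ergodicity shows that the condition on $\Gamma_i$ holds at one of $n_0$ consecutive times, with probability tending to $1$ as $n_0\to\infty$. For fixed $n_0$, all these times are clean with probability $1-o(1)$. Since $\ell'\to\infty$, each window after the second is readable with probability $1-o(1)$, uniformly. Markov's inequality gives the third condition.

We will use the following count.

> **(∗)** Let $\mathcal L\subset\rho\mathbb Z^d$ have at most $m^3$ points. For large $T$, the segments in $E$ that satisfy $p(z_t)\in\mathcal L$ at every useful time have at most $2^{\theta m}$ different names on $[1,m]$.

To see this, note that the name on a readable window is determined by a useful time $t$ in the preceding window and by $p(z_t)$. Record these for each readable window, and record the name itself for each unreadable one. The number of possible records is at most

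$$
(2\ell'm^3)^{\lceil m/\ell'\rceil}\,2^{\theta\ell'\lceil m/\ell'\rceil/2}=2^{(0.9+o(1))\theta m}.
$$

**Step 2: Splicing independent segments.** The *type* of a segment is the pair of cells of the $\delta$-grid containing $z_0$ and $z_m$. Call a type *rich* if it has probability at least $\delta^{2d+1}$ and the conditional probability of $E$ given it is at least $1/2$. There are at most $C\delta^{-2d}$ types. Hence the type fails to be rich with probability at most $C\delta+2\mu(E^c)=o(1)$.

For $0\le j<\lfloor T/2m\rfloor$, *slot* $j$ starts at time $\tau_j=2jm$. For a given orbit, call the slot *admissible* if the segment starting at $\tau_j$ has rich type and both $\tau_j$ and $\tau_j+m$ are $T$-clean.

By stationarity, Lemma 2, Markov's inequality and the ergodic theorem, we can fix an orbit $\bar z_0,\dots,\bar z_T$ in $\operatorname{supp}\mu$ with at least $T/(5m)$ admissible slots, whose matrices $G,A$ are within $o(1)$ of $G_\mu,A_\mu$.

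The two *ports* of an admissible slot are the balls of radius $T^{-a}$ about $\bar z_{\tau_j}$ and $\bar z_{\tau_j+m}$. All ports are disjoint, and each contains no point of $\bar z$ other than its centre.

Mark each admissible slot independently with probability $1/(4m)$. For a marked slot $j$, draw a segment from $\mu$ conditioned on $E$ and on the type of that slot. *Retain* $j$ if, with probability at least $1/2$, the points $z_1,\dots,z_m$ avoid the ports of all other marked slots.

Any one segment meets the ports of at most $m$ slots. Given that $j$ is marked, the probability of meeting a port of another marked slot therefore has expectation at most $1/4$. So $j$ is retained with conditional probability at least $1/2$. Consequently we can fix a marking and a set $J$ of retained slots with

$$
|J|=\lfloor T/(40m^2)\rfloor .
$$

For $j\in J$, let $\nu_j$ be $\mu$ conditioned on $E$, on the type of slot $j$, and on this avoidance. The conditioning event has probability at least $\delta^{2d+1}/4$. Thus

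$$
\nu_j(\text{any given name on }[1,m])\le2^{-(b+2\theta)m}.\tag{3}
$$

Draw independent segments $z^j\sim\nu_j$. For each $j\in J$, replace $\bar z_{\tau_j+1},\dots,\bar z_{\tau_j+m}$ by $z^j_1,\dots,z^j_m$. Call the resulting sequence $\zeta_0,\dots,\zeta_T$. We claim that it is an exact orbit of

$$
\begin{aligned}
g(x)=f_0(x)+\sum_{j\in J}\Big[&(z_1^j-\bar z_{\tau_j+1})\,\chi\big(T^a(x-\bar z_{\tau_j})\big)\\
&+(\bar z_{\tau_j+m+1}-z^j_{m+1})\,\chi\big(T^a(x-\bar z_{\tau_j+m})\big)\Big].
\end{aligned}
$$

Each inserted segment avoids the ports of the other slots of $J$. Since its times $0$ and $m$ are $m$-clean, the only inserted point in its own ports is $z_m^j$, which is within $\delta$ of $\bar z_{\tau_j+m}$. So the corrections act only at $\zeta_{\tau_j}$ and $\zeta_{\tau_j+m}$, where they give the required next points. This proves the claim.

The coefficients of the corrections have size at most $L\delta$, and their supports are disjoint. Hence $\|g-f_0\|_{C^{s+1}}\le C\delta T^{a(s+1)}\to0$.

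**Step 3: A random change of coordinates.** For $p\in\rho\mathbb Z^d$ within distance $\rho$ of $X$, put $\chi_p(x)=\chi((x-p)/\rho)$. At each point, at most $2^d$ of these functions are nonzero. Independently of the segments, draw independent uniform vectors $\gamma_p\in[-1,1]^d$, and define

$$
u=\eta\sum_p\gamma_p\chi_p,\qquad\Theta=\mathrm{id}+u,\qquad f=\Theta\circ g\circ\Theta^{-1},\qquad x_t=\Theta(\zeta_t).
$$

Since $\|u\|_{C^{s+1}}\le C\rho$, the map $\Theta$ is a diffeomorphism for large $T$, and $f\to f_0$ in $C^s$, uniformly over all draws. Thus $f\in\mathcal F(s,r)$, and $(x_t)$ is an orbit of $f$ in $X$.

Splicing changes only a fraction $O(1/m)$ of the snapshots, and $u\to0$. So $G\to G_\mu$ and $A\to A_\mu$ uniformly. In particular, every orbit drawn is $\sigma_0$-exciting, with $\sigma_0=\lambda_{\min}(G_\mu)/2$. This completes the prior.

**Step 4: The uncertainty left in one slot.** Fix a scheme and a value of its seed. Let $\bar G=\mathbb E[G\mid u]$, $\bar A=\mathbb E[A\mid u]$ and $\bar K=\bar A\bar G^{-1}$. Then $\bar K\to K_\mu$ uniformly. Write

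$$
S:=T(A-\bar KG)=S_*(u)+\sum_{j\in J}S_j,\qquad
S_j=\sum_{t=\tau_j}^{\tau_j+m}\big(\varphi(x_{t+1})-\bar K\varphi(x_t)\big)\varphi(x_t)^\top .
$$

Here $S_*$ depends only on $u$, and $S_j$ depends only on $u$ and $z^j$.

Fix $j$ and write $z=z^j$. Let $y=y(z,u)$ be the $m$ words sent for the inserted snapshots. Given $(y,u)$, let $M(y,u)$ be the conditional mean of $S_j$, and let $V_j(y,u)$ be the conditional mean of $\|S_j-M\|^2$. We will prove

$$
\mathbb EV_j\ge\varepsilon^2/4,\qquad\text{where }\ \varepsilon=\frac{c_0\eta}{24\cdot2^bm}.\tag{4}
$$

Say that $z$ *visits* $p$ if $\chi_p$ is nonzero at one of $\zeta_{\tau_j},\dots,\zeta_{\tau_j+m+1}$. Call $p$ *heavy* if the expected number of $t\in[0,T]$ with $\chi_p(\zeta_t)\ne0$ exceeds $T/m^2$. There are at most $2^{d+1}m^2$ heavy points. If $p$ is not heavy, differentiating $\bar A$ and $\bar G$ gives

$$
\|\partial\bar K/\partial\gamma_p^i\|\le C\eta/m^2.\tag{5}
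$$

Let $\mathcal L(y,u)$ consist of the heavy points and the points visited with conditional probability greater than $1/2$ given $(y,u)$. There are at most $2^{d+1}(m+2)$ points of the second kind, so $|\mathcal L(y,u)|\le m^3$ for large $T$.

Let $\mathcal B$ be the event that $p(z_t)\notin\mathcal L(y,u)$ for some useful time $t$. For each $u$, sum over the $2^{bm}$ values of $y$ and use (∗) and (3). This gives

$$
\mathbb P(\mathcal B^c)\le2^{bm}\,2^{\theta m}\,2^{-(b+2\theta)m}=2^{-\theta m}.\tag{6}
$$

This is the step that uses the gap between $b$ and the entropy.

Let $M^p(y,u)$ be the conditional mean of $S_j$ given $(y,u)$ and given that $p$ is not visited. It has two properties.

First, if $p\notin\mathcal L(y,u)$, the additional condition has probability at least $1/2$. Jensen's inequality then gives $\|M^p-M\|^2\le2V_j$.

Second, the snapshots and words of a segment that does not visit $p$ do not depend on $\gamma_p$. For fixed $y$, therefore, neither the conditional law defining $M^p$ nor its existence depends on $\gamma_p$. So $M^p$ depends on $\gamma_p$ only through $\bar K$. For non-heavy $p$, (5) yields

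$$
\|\partial M^p/\partial\gamma_p^i\|\le C\eta/m.\tag{7}
$$

Let $\mathcal D$ be the event that $\|S_j-M\|\le\varepsilon$ and $V_j\le\varepsilon^2$. By the first property, on $\mathcal B\cap\mathcal D$ there is a useful time $t$, with $p=p(z_t)$ not heavy, such that

$$
\|S_j(z,u)-M^p(y(z,u),u)\|\le3\varepsilon.\tag{8}
$$

To bound the probability of (8), fix $z$ and such a time $t$. Choose $i$ and a matrix entry that witness the usefulness of $t$. Fix all coordinates of all the amplitudes except $\gamma=\gamma_p^i$.

We have $\chi_p(z_t)=1$. Since $t$ is clean and $L\delta<\rho$, the function $\chi_p$ vanishes at the other $m+1$ points $\zeta_{\tau_j},\dots,\zeta_{\tau_j+m+1}$. Varying $\gamma$ therefore moves just one snapshot of the slot. *Because the encoders are memoryless, $y(z,u)$ takes at most $2^b$ values as $\gamma$ varies.*

For each such value $y'$ at which $M^p$ is defined, (5) and (7) give

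$$
\frac{\partial}{\partial\gamma}\big[S_j(z,u)-M^p(y',u)\big]
=\eta\big[\Gamma_i(K_\mu;z_{t-1},z_t,z_{t+1})+o(1)\big],
$$

uniformly over all choices. The chosen entry is thus monotone in $\gamma$, with slope at least $c_0\eta/2$ in modulus. It lies in $[-3\varepsilon,3\varepsilon]$ with probability at most $6\varepsilon/(c_0\eta)$. Summing over $y'$ and $t$,

$$
\mathbb P(\mathcal B\cap\mathcal D)\le\frac{6\cdot2^bm\,\varepsilon}{c_0\eta}=\frac14 .
$$

Together with (6), this gives $\mathbb P(\mathcal D^c)\ge1/2$ for large $T$. Markov's inequality gives $\mathbb P(\mathcal D^c)\le2\,\mathbb EV_j/\varepsilon^2$. This proves (4).

**Step 5: Summing over slots.** Given $u$, the segments are independent, the words of each slot depend only on its own segment, and all other words are fixed. The segments therefore remain independent given $u$ and all the words. Their conditional variances add. So every function $\hat S$ of $u$ and the words satisfies

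$$
\mathbb E\|\hat S-S\|^2\ge|J|\varepsilon^2/4.\tag{9}
$$

Take $\hat S=T(\hat K-\bar K)\bar G$. Since $S=T(K-\bar K)G$,

$$
\hat S-S=T(\hat K-K)\bar G+T(K-\bar K)(\bar G-G).\tag{10}
$$

Given $u$, each of $T(G-\bar G)$ and $T(A-\bar A)$ is a sum of $|J|$ independent centred matrices of norm $O(m)$. Their fourth moments are $O((|J|m^2)^2)=O(T^2)$. Also,

$$
K-\bar K=\big(A-\bar A-\bar K(G-\bar G)\big)G^{-1}.
$$

Hence the last term of (10) is $O(1)$ in $L^2$. From (9) and (10),

$$
\big(\mathbb E\|\hat K-K\|^2\big)^{1/2}\ge\frac{c\,\varepsilon\sqrt{|J|}-C}{T}\ge c\,T^{-1/2}m^{-a(s+2)-2}.
$$

This holds for every value of the seed, with the same constants. The worst-case risk is at least the Bayes risk, and $m=O(\log T)$. The theorem follows. ∎

### C. Proof of Theorem 3

Choose $\xi\in(0,1/2)$, depending only on $d,H,b$, such that

$$
\pi_0=2^{-b}+2d\xi,\qquad\lambda=2^H\pi_0<1 .
$$

Put $C_*=C_\xi$ and $\kappa_0=1+5\log L/\log(1/\lambda)$. In this proof, pseudo-orbits have tolerance $\delta/C_*$.

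Let $\mathcal G\subset\mathcal F$ be a smallest $(\delta/C_*)$-net. The decoder returns any $g\in\mathcal G$ and any pseudo-orbit $\hat x$ of $g$ that reproduces all the words $y_t$. Such a pair exists, since the true orbit is a pseudo-orbit of some member of $\mathcal G$.

Fix the true orbit and, for now, one $g\in\mathcal G$. Let $n=\lceil C'\log T\rceil$, with $C'$ chosen below. For $t\in[n,T-n]$, consider pseudo-orbits $z$ of $g$ on the window $[t-n,t+n]$. Call time $i$ *far* if $|z_i-x_i|>2\delta$. A *run* is a maximal interval of far times in the window.

**Step 1: Long runs are unlikely.** Let $v$ be a fixed point with $|v-x_i|>\delta$. The ball of radius $\xi\delta$ about $v$ meets more than one cell with probability at most $2d\xi$. The cell of $v$ differs from that of $x_i$, so it has label $y_i$ with probability $2^{-b}$. Thus some point of the ball produces $y_i$ with probability at most $\pi_0$. These events are independent for different times.

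Let $U_t(j)$ be the event that some pseudo-orbit on the window has a run of length at least $j$ that meets $\{t-1,t\}$, and reproduces the words at all times of that run other than $t-1$ and $t$. This event does not involve the randomness at times $t-1$ and $t$.

There are at most $j'+1$ intervals of length $j'$ meeting $\{t-1,t\}$. Suppose such an interval is a run that contains neither end of the window. At the two adjacent times, $z$ is within $2\delta$ of the true orbit. By Definition 1, the possibilities are covered by $C_*2^{H(j'+1)}$ deterministic balls of radius $\xi\delta$. The centre of any relevant ball is more than $\delta$ from $x_i$ throughout the run. So this interval contributes probability at most

$$
C_*2^{H(j'+1)}\pi_0^{j'-2}\le C\lambda^{j'}.
$$

A run containing an end of the window has length at least $n$, and there are $O(n)$ such intervals. Each free endpoint lies in one of $C\delta^{-d}$ balls of radius $2\delta$ centred in $X$. The same argument bounds their total contribution by $Cn\delta^{-2d}\lambda^n$, which is at most $T^{-4}/2$ for large $C'$. Therefore

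$$
\mathbb P(U_t(j))\le C\sum_{j'\ge j}(j'+1)\lambda^{j'}+\tfrac12T^{-4}.
$$

Choose a constant $j_1$, and put $j_0=\lceil5\log T/\log(1/\lambda)\rceil$, so that for large $T$

$$
\mathbb P(U_t(j_1))\le\tfrac12,\qquad\mathbb P(U_t(j_0))\le T^{-4}.\tag{11}
$$

We also take $C'$ large enough that $j_0<n$.

**Step 2: A wrong model is detected.** If $i\in\{t-1,t\}$ lies in a run shorter than $j_1$, then $i-l$ is not far for some $1\le l<j_1$. Hence $z_i$ lies in

$$
Y_i=\bigcup_{1\le l<j_1}\{v:\ |v-g^l(x_{i-l})|\le3L^{j_1}\delta\}.
$$

This set meets a bounded number of cells. Let $W_t$ be the event that, for both $i=t-1$ and $i=t$, no cell meeting $Y_i$ has label $y_i$, apart from the cell of $x_i$. Then $\mathbb P(W_t)\ge2c_1$ for a constant $c_1>0$, and $W_t$ is independent of $U_t(j_1)$.

By (11), the event $W_t\setminus U_t(j_1)$ has probability at least $c_1$. On this event, no pseudo-orbit that reproduces the words on the window is far at $t-1$ or at $t$.

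Define the deterministic set of mismatches

$$
D(g)=\{t\in[n,T-n]:\ |g(x_{t-1})-x_t|>(2L+3)\delta\}.
$$

If $t\in D(g)$, every pseudo-orbit of $g$ is far at $t-1$ or at $t$. So on $W_t\setminus U_t(j_1)$ the decoder cannot return $g$.

Some residue class modulo $2n+1$ contains at least $|D(g)|/(2n+1)$ mismatches. Their windows are disjoint, so the corresponding events are independent. Thus $g$ can be returned with probability at most $2^{-c_1|D(g)|/(2n+1)}$.

Since $|\mathcal G|2^{-Q}\le T^{-2}$, a union bound shows that, with probability at least $1-T^{-2}$, the returned model satisfies

$$
|D(g)|\le(2n+1)Q/c_1.\tag{12}
$$

**Step 3: Few times lie in long runs.** For fixed $g$, the events $U_t(j_0)$ in one residue class modulo $2n+1$ are independent. By (11), at least $Q$ of them occur with probability at most $(T\cdot T^{-4})^Q$. Take a union bound over the residue classes and over $\mathcal G$. With probability at least $1-T^{-2}$, for every $g\in\mathcal G$,

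$$
\#\{t:U_t(j_0)\text{ occurs}\}\le(2n+1)Q.\tag{13}
$$

**Step 4: Accuracy at the remaining times.** Let $(g,\hat x)$ be the output and put $e_i=|\hat x_i-x_i|$. Take $t\in[n+j_0,T-n]$ such that $U_t(j_0)$ does not occur and $(t-j_0,t]$ contains no mismatch.

Some time in $(t-j_0,t]$ is not far. From that time up to $t$, we have $e_i\le Le_{i-1}+(2L+4)\delta$. Hence

$$
e_t\le(2L+6)L^{j_0}\delta\le CT^{-k-1}\le T^{-k}.
$$

By (12) and (13), the number of excluded times is at most

$$
Cn+(2n+1)Q+j_0|D(g)|\le CQ\log^2T .
$$

Finally, $|g(x_t)-f(x_t)|=|g(x_t)-x_{t+1}|\le(2L+3)\delta$ whenever $t+1\in[n,T-n]\setminus D(g)$. This proves the second bound. ∎

### D. Proof of Proposition 2

Let $L\ge2$ be a Lipschitz constant for all maps in $\mathcal F(1,1)$, and take $r_0\le1$. In both parts, we split the pseudo-orbits in Definition 1 into groups and refine the groups every $q$ steps.

We use a scale $\Delta$ that is a small constant multiple of $\xi\delta$, and a tolerance $\beta=\delta/C_\xi$ that is a small constant multiple of $\Delta$. If two pseudo-orbits are within $C\Delta$ at some time, they are within $L^q(C\Delta+2\beta)\le\xi\delta$ for the next $q$ steps. So it suffices to control them at times $q$ apart.

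**Part (a).** A $2\Delta$-neighbourhood of the image of a ball of radius $\Delta$ under a matrix $P$ is covered by $C_d\prod_i\max\{1,\alpha_i(P)\}$ sets of diameter $\Delta$. Here $C_d$ depends only on $d$. Since $H>h_{\rm res}(f_0)$, we can choose $q$ so that this number is at most $2^{Hq}$ for $P=Df_0^q(x)$ and all $x\in X$.

For small $r_0$ and $\Delta$, the matrix $Df^q$ differs from $Df_0^q(x)$ by at most $1$, in operator norm, throughout the ball of radius $\Delta$ about $x$. Let $L^q\beta\le\Delta$. If the positions of a group at time $t$ have diameter at most $\Delta$, their positions at time $t+q$ lie in a translate of one of the neighbourhoods above. So the group splits into at most $2^{Hq}$ groups of diameter at most $\Delta$ at time $t+q$.

The initial ball needs only a constant number of groups. The total is at most $C2^{Hn}$.

**Part (b).** For $\zeta\in\Omega$, write $v=v^{cs}+v^u$ and $|v|_\zeta=\max\{|v^{cs}|,|v^u|\}$. These norms are uniformly equivalent to $|\cdot|$.

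Fix $H'\in(h_{\rm top}(f_0),H)$ and $0<\eta<\log\lambda_u$, and put $B=2^{\eta q}$. For large $q$, the map $Df_0^q$ stretches $E^{cs}$ by at most $B$ and $E^u$ by at least $10B$.

There are then $\epsilon_0,r_0>0$ with the following property. Let $z,z'$ be $\beta$-pseudo-orbits of $f\in\mathcal F(1,r_0)$, with $\beta\le r_0$. Suppose both are within $\epsilon_0$ of $\zeta\in\Omega$ at time $t$, and within $\epsilon_0$ of $\zeta'\in\Omega$ at time $t+q$. Resolve $v=z_t-z'_t$ at $\zeta$ and $\tilde v=z_{t+q}-z'_{t+q}$ at $\zeta'$. Then

$$
|\tilde v^{cs}|\le B|v^{cs}|+|v|_\zeta+C_1\beta,\qquad
|\tilde v^u|\ge10B|v^u|-|v|_\zeta-C_1\beta.\tag{14}
$$

Indeed, $\tilde v=Pv+O(\beta)$, where $P$ is the average of $Df^q$ along the segment from $z_t'$ to $z_t$. As $\epsilon_0,r_0\to0$, the matrix $P$ approaches $Df_0^q(\zeta)$ and $\zeta'$ approaches $f_0^q(\zeta)$, uniformly. Invariance and continuity of the splitting give (14). We take $C_1\beta\le\Delta$.

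*Coarse groups.* The sets $f_0^n(X)$ decrease to $\Omega$. After decreasing $r_0$, there is therefore $n_0$ such that every pseudo-orbit is within $\epsilon_0/2$ of $\Omega$ from time $n_0$ on.

Choose $q'$ and a $(q',\epsilon_0/8)$-spanning set for $f_0$ with at most $2^{H'q'}$ points. Decrease $r_0$ again, so that every block of $q'$ points of a pseudo-orbit stays within $\epsilon_0/8$ of an orbit of $f_0$. Assigning a spanning point to each block gives at most $C2^{H'n}$ groups, each of diameter at most $\epsilon_0/2$ at all times.

In each group, choose points $\zeta_t\in\Omega$, for $t\ge n_0$, within $\epsilon_0$ of every member. We resolve all differences at these points.

*Refinement.* Use the sample times $n,n-q,n-2q,\dots$ that are at least $n_0$. Both endpoints lie in prescribed balls of radius $2\delta$. At the cost of a constant factor in the number of groups, we may therefore arrange that:

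- members of a group are within $\xi\delta$ at all times up to the earliest sample time;
- their differences satisfy $|v|_{\zeta_t}<\Delta$ at the earliest sample time and at time $n$.

The first property is obtained by splitting finely according to $z_0$, since the earliest sample time is less than $n_0+q$. This splitting alone handles $n<n_0$.

Suppose a difference within a group satisfies $|v^u|\ge\max\{|v^{cs}|,\Delta\}$ at some sample time. By (14),

$$
|\tilde v^u|\ge(10B-2)|v^u|,\qquad|\tilde v^{cs}|\le(B+2)|v^u| .
$$

The same condition then holds at every later sample time, which contradicts the bound at time $n$. So at all sample times,

$$
|v^u|<\max\{|v^{cs}|,\Delta\}.
$$

Combine this with the first inequality of (14). A group of diameter at most $\Delta$ in the norm $|\cdot|_{\zeta_t}$ at one sample time has diameter at most $(B+2)\Delta$ at the next. It can then be split into $(C_2B)^d$ groups of diameter at most $\Delta$, where $C_2$ depends only on $d$ and the splitting.

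The total number of groups is at most

$$
C\,2^{\left(H'+d\eta+(d/q)\log C_2\right)n}.
$$

Choosing $\eta$ small and then $q$ large makes this at most $C2^{Hn}$. None of the choices of $r_0$ depends on $\xi$, so $\mathcal F(1,r_0)$ has bridge rate $H$. ∎
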